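# THE PHASE TRANSITION OF SPECTRAL CLUSTERING FROM ESTIMATED DISTANCES BETWEEN COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collections of multivariate recordings are often clustered from the pairwise Fisher distances between their covariance matrices. Random matrix theory provides a consistent estimate of each distance in large dimensions. It has not told us when the clustering succeeds, or whether the corrected estimate helps.

This article answers both questions for $m$ Gaussian datasets of dimension $p$, with possibly unequal sample sizes of order $p$ and $1\ll m\le p^{2-\varepsilon}$. We prove that, for nearby covariances and up to row and column effects, the estimation errors form a matrix with the spectral behavior of a Wigner-type matrix of explicit variance profile. This yields the sharp threshold and the exact error rate of kernel spectral clustering. With equal sample sizes, the Fisher kernel needs at most $2\zeta(3)\approx2.40$ times as many datasets as the best method in the worst case, and the Bhattacharyya kernel always does better. For classes of equal determinant, the random matrix correction slightly *harms* clustering when the sample sizes are equal. When they are unequal, the uncorrected method fails at every fixed multiple of the threshold.

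***Index Terms***— Covariance distance, Fisher information metric, kernel random matrices, spectral clustering, phase transition.

## 1. INTRODUCTION

In EEG analysis and in radar or hyperspectral imaging, the objects to be grouped are whole datasets, each summarized by its covariance matrix. The Fisher distance is a popular way to compare them, because it does not depend on the choice of coordinates. Its "plug-in" estimate is badly biased when the dimension $p$ is comparable to the sample sizes. Tiomoko, Couillet, Moisan and Zozor [1, 2] constructed a consistent replacement for it and for a family of related divergences.

Their clustering experiment [1, Section 5] shows that consistency is not the whole story. With equal sample sizes, the corrected and plug-in kernel matrices had nearly the same eigenvectors. With unequal sizes, the corrected one was far better. Understanding this requires the joint behavior of all $m^2$ estimation errors, which are dependent and much larger than the signal in any one entry.

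Existing results do not provide this. Pereira, Mestre and Gregoratti [3, 4] prove central limit theorems for distance estimates and use them to assess clustering. They treat a fixed number of matrices, and a separable class of distances that excludes the Fisher distance. The sharp spectral theory of kernel matrices [5–9] concerns functions of inner products or Euclidean distances of vectors. For general kernels, [10] gives norm bounds, but a threshold requires the exact spectral edge.

We determine the structure of the full matrix of estimated distances (Theorem 1). From it we obtain the threshold and error rate of spectral clustering (Theorem 2), a strict ranking of the usual distances (Theorem 3), and an account of both observations in [1] (Theorem 4). No bound on the condition numbers is needed.

The proof starts from Hoeffding's decomposition of each estimate into a mean, two main effects and an interaction. We show that the correction of [1] has a property beyond consistency: the main effect of a dataset does not depend on the size of the dataset it is compared with. Centering therefore removes it. The interactions have small Hessians, and we prove that any kernel matrix with this property has the spectral edge of a Wigner-type matrix.

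The use of small Hessians is inspired by Chatterjee's central limit theorem for scalar statistics [11]. We also use the quadratic vector equation [12], the usual analysis of rank-one perturbations [13], and Gaussian integration by parts [14].

Section 2 sets up the model and Section 3 proves the structure theorem. Section 4 applies it to clustering, and Section 5 treats the plug-in estimator.

## 2. MODEL AND ASSUMPTIONS

For $1\le i\le m$, let $X_i=C_i^{1/2}Z_i$, where the $Z_i\in\mathbb R^{p\times n_i}$ are independent standard Gaussian matrices. Put $\hat C_i=X_iX_i^{\mathsf T}/n_i$ and $c_i=p/n_i$.

**Assumption 1** (Growth Rates). *As $p\to\infty$, $m\to\infty$ and $m\le p^{2-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$. The empirical law of the $c_i$ converges to a law $\pi$ with compact support in $(0,1)$, and $\max_i\operatorname{dist}(c_i,\operatorname{supp}\pi)\to0$.*

We study the squared distances
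$$D(A,B)=\sum_{a=1}^p f\big(\lambda_a(A^{-1}B)\big),$$
omitting the factor $1/p$ used in [1]. The function $f$ is analytic on $\{\Re w>0\}$ and real on $(0,\infty)$, with $f(1/w)=f(w)$, $f(1)=0$ and $f''(1)=2$. The Fisher distance corresponds to $f=\log^2$.

**The estimator.** Let $\mu$ be the eigenvalue distribution of $A^{-1}B$. For $c,c'\in[0,1)$, define
$$u_\mu(z)=\int\frac{z\,\mu(dx)}{x-z},\qquad w_\mu(z)=\frac{z(1+cu_\mu(z))}{1-c'-c'u_\mu(z)},$$
$$\Phi_{c,c'}(A,B)=-\frac{p}{2\pi \mathrm i}\oint_{\Gamma}f(w_\mu)\,u_\mu\,\frac{dw_\mu}{w_\mu}.\tag{1}$$
Then $\Phi_{0,0}=D$, and $\hat D_{ij}=\Phi_{c_i,c_j}(\hat C_i,\hat C_j)$ is $p$ times the estimator of [1, Theorem 1], with the sign as in [2]. The two integrands differ by a multiple of the exact form $f(w)\,dw/w$.

To specify $\Gamma$, recall what happens when $C_i=C_j$. The eigenvalue distribution of $\hat C_i^{-1}\hat C_j$ and its extreme eigenvalues converge to Wachter's law $\mu_{c,c'}$ and its edges [15]. The case $c=0$ or $c'=0$ corresponds to a known covariance. With $h^2=c+c'-cc'$, the map
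$$z_{c,c'}(w)=\frac{w(w-1+c')}{(1-c)w-1}$$
sends the exterior of the disc
$$\Omega_{c,c'}=\{|(1-c)w-1|\le h\}=\{|w-1|^2\le c|w|^2+c'\}$$
conformally onto the complement of $\operatorname{supp}\mu_{c,c'}$. For $\mu=\mu_{c,c'}$ and $z=z_{c,c'}(w)$,
$$u_\mu(z)=\frac{w}{1-w},\qquad w_\mu(z)=w.\tag{2}$$

Fix $h_0<1$ larger than the supremum of the values of $h$ that occur. Let $\Gamma=\Gamma_{c,c'}$ be the image of the positively oriented circle $|(1-c)w-1|=h_0$.

Call $\mu$ *regular* if its support lies in the open $\eta$-neighborhood of $\operatorname{supp}\mu_{c,c'}$ and its Wasserstein distance to $\mu_{c,c'}$ is less than $\eta$. Here $\eta$ is a sufficiently small constant, so that (1) is well defined for regular $\mu$. Irregularity will be exponentially unlikely, and we set $\hat D_{ij}=0$ in that case.

Let $b_{ij}$ be the mean of $\hat D_{ij}$ when $C_i=C_j$. It is a known number, depending only on $p,n_i,n_j$ and $f$. Write $\hat{\mathbf D}$, $\mathbf B$ and $\mathbf D$ for the symmetric matrices with zero diagonal and entries $\hat D_{ij}$, $b_{ij}$ and $D(C_i,C_j)$ for $i<j$.

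**The limiting noise.** The variance profile will be
$$\sigma^2(c,c')=2\sum_{j,k\ge1}\frac{\big[(w^jf')^{(j+k-1)}(1)\big]^2}{j!\,k!\,(j+k-1)!}\,c^jc'^k\ \ge\ 8cc'.\tag{3}$$
Set $\gamma_0=1$, $\gamma_1=0$ and
$$\gamma_k(c)=\sum_{j=0}^{k-2}\gamma_{k-2-j}(c)\int\sigma^2(c,c')\gamma_j(c')\,\pi(dc'),\qquad x_*=\limsup_k\Big(\int\gamma_k\,d\pi\Big)^{1/k}.$$
For $x>x_*$ and $c\in\operatorname{supp}\pi$, the series $g(c,x)=\sum_k\gamma_k(c)x^{-k-1}$ converges and solves
$$g(c,x)=\frac1{x-S(c,x)},\qquad S(c,x)=\int\sigma^2(c,c')g(c',x)\,\pi(dc').\tag{4}$$
Indeed, $S$ is finite and continuous in $c$, and $g=\sum_l S^l/x^{l+1}$. If $S(c,x)\ge x$, then $g(\cdot,x')=\infty$ near $c$ for $x'\in(x_*,x)$, contradicting the definition of $x_*$. We write $\bar g(x)=\int g(c,x)\,\pi(dc)$.

Throughout, $\|\cdot\|$ is the operator norm, $|\cdot|$ the Euclidean or Frobenius norm, and $\|\cdot\|_q$ the $L^q$ norm. The operator $\mathbb E_i$ integrates over $Z_i$. An unindexed $C$ is a constant independent of $p,i,j$.

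## 3. MAIN RESULT

**Theorem 1.** *Let Assumption 1 hold, and suppose that $r=\max_i|C_i-I|$ satisfies $r\to0$ and $mr^2/p\to0$. There are a random vector $a$ and a symmetric matrix $W$ such that*
$$\big\|\hat{\mathbf D}-\mathbf B-\mathbf D-a\mathbf 1^{\mathsf T}-\mathbf 1a^{\mathsf T}+\sqrt m\,W\big\|=o_P(\sqrt m).$$
*The matrix $W$ depends on the $Z_i$ but not on the $C_i$. In probability, $\|W\|\to x_*$ and, for each fixed $k$,*
$$\max_{i,j}\big|(W^k)_{ij}-1_{i=j}\gamma_k(c_i)\big|\to0.\tag{5}$$

Multiplying all the $X_i$ by one invertible matrix leaves $\hat{\mathbf D}$ and $\mathbf D$ unchanged. The center $I$ can thus be replaced by any covariance, however ill conditioned.

For equal sample sizes, (5) gives the semicircle law with edge $2\sigma(c,c)$. The exponent $2$ in Assumption 1 cannot be increased. For $f=w+1/w-2$ and equal sizes, $\hat D_{ij}$ is an affine function of $\operatorname{tr}(\hat C_i^{-1}\hat C_j+\hat C_j^{-1}\hat C_i)$. Hence $\hat{\mathbf D}$ is a scalar matrix plus a matrix of rank $O(p^2)$.

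We first prove a general statement on kernel matrices, and then show that it applies to the estimator. We repeatedly use the Gaussian inequality [16]
$$\|F-\mathbb EF\|_q\le C\sqrt q\,\big\|\,|\nabla F|\,\big\|_q,\qquad q\ge2.\tag{6}$$

**Proposition 1.** *Let Assumption 1 hold, and let $\sigma^2$ be any continuous, positive, symmetric profile. For $i\ne j$, let $H_{ij}=H_{ji}$ be a smooth function of $(Z_i,Z_j)$ with*
$$\mathbb E_iH_{ij}=\mathbb E_jH_{ij}=0,\qquad|\nabla H_{ij}|\le C,\qquad\|\nabla^2H_{ij}\|\le C/p.$$
*Let $W_{ij}=H_{ij}/\sqrt m$ and $W_{ii}=0$. If $\mathbb EH_{ij}^2\le\sigma^2(c_i,c_j)+o(1)$ uniformly, then $\|W\|\le x_*+o_P(1)$. If $\mathbb EH_{ij}^2=\sigma^2(c_i,c_j)+o(1)$ uniformly, then (5) holds as well.*

*Proof.* By continuity we may move each $c_i$ into $\operatorname{supp}\pi$. Let $s_{il}=\mathbb EW_{il}^2$. Let $W_i$ be the $i$-th column of $W$, and $J_i$ its Jacobian with respect to $Z_i$.

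*Step 1: one column.* Suppose $x_l=x_l(Z_l)$ are centered, $(C/p)$-Lipschitz maps into a Hilbert space, with $\mathbb E|x_l|^2\le C$. For a unit vector $e$, the variable $|\sum_le_lx_l|$ is $(C/p)$-Lipschitz, with second moment $\sum_le_l^2\mathbb E|x_l|^2$. Apply (6) to its square with $q=4m$, and take the maximum over a $1/4$-net of at most $9^m$ vectors. This shows that the operator norm of
$$(\langle x_l,x_{l'}\rangle)_{l,l'}-\operatorname{diag}(\mathbb E|x_l|^2)$$
is $O(\sqrt m/p)$ in $L^{4m}$.

We use this twice. First take $x_l=H_{il}(\cdot,Z_l)\in L^2(Z_i)$, which is $(C/p)$-Lipschitz by (6) and the Hessian bound. Then take $x_l=\nabla_iH_{il}$, conditionally on $Z_i$. We obtain, in $L^{4m}$,
$$m\big\|\mathbb E_iW_iW_i^{\mathsf T}-\operatorname{diag}_l(s_{il})\big\|=O(\sqrt m/p),\qquad m\|J_i\|^2=O(1).\tag{7}$$
The variable $e^{\mathsf T}We$ is centered, and its squared gradient is at most $4\sum_ie_i^2\|J_i\|^2$. So (6) and the same net give $\|W\|=O(1)$ in $L^{4m}$.

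Now let a symmetric matrix $A$ and a vector $e$ be functions of $(Z_l)_{l\ne i}$. Apply (6) in the variable $Z_i$ with $q=\sqrt m$, followed by (7) and Markov's inequality. For some $\varepsilon_0>0$, with probability at least $1-Ce^{-\sqrt m}$,
$$\Big|W_i^{\mathsf T}AW_i-\sum_ls_{il}A_{ll}\Big|\le m^{-\varepsilon_0}\|A\|,\qquad|W_i^{\mathsf T}e|\le m^{-\varepsilon_0}|e|.\tag{8}$$

*Step 2: low powers.* For $I\subset\{1,\dots,m\}$, let $W_I$ keep only the entries in $I\times I$, and let $W_I^0$ be the coordinate projector. For $i\in I$, put
$$d_k=(W_I^k)_{ii},\qquad\rho_j=W_i^{\mathsf T}W_{I\setminus i}^jW_i.$$
Splitting a walk at its first return to $i$ gives
$$d_k=\sum_{j=0}^{k-2}\rho_jd_{k-2-j},\qquad k\ge1.\tag{9}$$
Define $\gamma_k^{(i)}$ by the same recursion, with $\gamma_0^{(i)}=1$ and with $\rho_j$ replaced by $t_j^{(i)}=\sum_ls_{il}\gamma_j^{(l)}$.

Fix $I$ and put $N_0=2\lceil(\log\log m)^2\rceil$. There are $m^{O(N_0)}$ minors obtained by deleting at most $N_0$ indices from $I$. Outside an event of probability $e^{-\sqrt m/2}$, we have $\|W\|\le C$ and (8) holds for all their powers up to $N_0$. Induction in (9) then gives $|d_k|\le\gamma_k^{(i)}+(Ck)^km^{-\varepsilon_0}$, for $I$ and for the minors entering the recursion. Hence
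$$|\rho_j|\le t_j^{(i)}+m^{-\varepsilon_0/2},\qquad j\le N_0.\tag{10}$$

For $I=\{1,\dots,m\}$ and fixed $k$, the deleted indices change each sum over $l$ by $O(1/m)$. The same induction gives $d_k-\gamma_k^{(i)}\to0$, uniformly in $i$. When the variances converge to the profile, $\gamma_k^{(i)}-\gamma_k(c_i)\to0$ as well. For $j\ne i$, splitting at the last visit to $i$ gives
$$(W^k)_{ij}=\sum_{l<k}d_{k-1-l}\,(W_{I\setminus i}^lW_i)_j,$$
which tends to zero uniformly by (8). This proves (5).

*Step 3: one high power.* Fix $x_*<R_0<R_1<R$. By (4), for large $p$,
$$\frac1{g(c_i,R_0)}+\sum_ls_{il}\,g(c_l,R_0)\le R_1.$$
Let $g_i(x)=\sum_k\gamma_k^{(i)}x^{-k-1}$. Induction on the partial sums gives $g_i(R_1)\le g(c_i,R_0)\le C$. Thus $\gamma_k^{(i)},t_k^{(i)}\le CR_1^k$, and $v_i=-g_i'(R)$ lies in $[R^{-2},C]$. Differentiating $1/g_i=x-\sum_ls_{il}g_l$ yields, for a constant $\eta_0>0$,
$$g_i(R)^2\sum_ls_{il}v_l=v_i-g_i(R)^2\le(1-\eta_0)v_i.\tag{11}$$

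Put $N=2\lceil\log^2m\rceil$, $\kappa=(\log m)^{-3}$ and $\Lambda=\max\{R,(\rho_N/\kappa)^{1/N}\}$. On the event (10), we have $\rho_{N_0}\le\kappa\Lambda^{N_0}$ and $\rho_N\le\kappa\Lambda^N$. The $\rho_j$ are moments of a positive measure, so Hölder's inequality gives $|\rho_j|\le\kappa\Lambda^j$ for $N_0\le j\le N$. Together with (10),
$$|\rho_j|\le t_j^{(i)}+\kappa\Lambda^j,\qquad j\le N.$$
By (9), $d_N$ is therefore at most the coefficient of $z^N$ in
$$\sum_{l\ge0}\Big(\sum_k\gamma_k^{(i)}z^k\Big)^{l+1}\Big(\frac{\kappa z^2}{1-\Lambda z}\Big)^l.$$
For $k<N$, the coefficient of $z^k$ in $(1-\Lambda z)^{-l}$ is at most $N^{l-1}\Lambda^k$. So the term $l\ge1$ contributes at most
$$\kappa\Lambda^Ng_i(\Lambda)^2\big(\kappa Ng_i(\Lambda)/\Lambda\big)^{l-1}.$$
Since $\kappa N\to0$ and $\kappa\Lambda^N\le\rho_N+R^N$, we obtain
$$d_N\le CR^N+(1+o(1))\,g_i(R)^2\rho_N.\tag{12}$$

Now take expectations. By Hölder's inequality, the exceptional events contribute at most $mC^Ne^{-\sqrt m/4}\le R^N$. As $W_{I\setminus i}^N$ is positive semidefinite and independent of $Z_i$, (7) gives
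$$\mathbb E\rho_N\le\sum_l(s_{il}+m^{-1-\varepsilon_0})\,\mathbb E(W_{I\setminus i}^N)_{ll}+R^N.$$
Let $\mathcal M=\max_{I,\,i\in I}\mathbb E(W_I^N)_{ii}/v_i$. Then (11) and (12) imply $\mathcal M\le CR^N+(1-\eta_0/2)\mathcal M$. Hence $\mathbb E\operatorname{tr}W^N\le CmR^N$. Since $m^{1/N}\to1$ and $R>x_*$ is arbitrary, Markov's inequality concludes the proof. □

We turn to the estimator. Fix an open interval, relatively compact in $(0,\infty)$, containing the Marčenko–Pastur supports for all $c\in\operatorname{supp}\pi$. Call $(A,B)$ *good* for $(c,c')$ if both spectra lie in this interval and $\mu$ is regular.

The pairs $(\hat C_i,\hat C_j)$, $(\hat C_i,C_j)$ and $(C_i,\hat C_j)$ are good, for their respective ratios, with probability at least $1-e^{-p/C}$. Indeed, the spectra lie in the interval with such a probability. On that set, the extreme eigenvalues of $A^{-1}B$ and the Wasserstein distance are $(C/\sqrt p)$-Lipschitz in the $Z_i$. They converge because $r\to0$, so Gaussian concentration applies. From now on we drop exponentially small errors.

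**Lemma 1.** *There is a smooth function $F_{c,c'}(Y_1,Y_2)$, equal to $\Phi_{c,c'}(Y_1Y_1^{\mathsf T},Y_2Y_2^{\mathsf T})$ on good pairs, with*
$$|F_{c,c'}|\le Cp,\qquad|\nabla F_{c,c'}|\le C\sqrt p,\qquad\|\nabla^2F_{c,c'}\|\le C.$$
*It is invariant under a common rotation of $Y_1,Y_2$. The quantities $\sum_a\log^2\lambda_a$ and $pu_\mu(z)$, for $z$ near $\Gamma$, have such extensions too.*

*Proof.* Call a matrix-valued map $M$ *tame* if $\|M\|\le C$, $|dM[\Delta]|\le C|\Delta|$, and $d^2M[\Delta,\Delta]$ has trace norm at most $C|\Delta|^2$. Products of tame maps are tame.

If $M$ is symmetric and satisfies the two derivative bounds, then $\chi(M)$ is tame for every $\chi\in C_c^\infty$. This follows from $\chi(M)=\int\hat\chi(s)e^{\mathrm isM}ds$ and Duhamel's formula. Taking $M=\left(\begin{smallmatrix}0&Y\\Y^{\mathsf T}&0\end{smallmatrix}\right)$ shows that $\chi(YY^{\mathsf T})$ is tame.

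Cutting off $x^{-1/2}$, $x$ and $(x-z)^{-1}$ in turn gives a tame extension of the resolvent of $A^{-1/2}BA^{-1/2}$. Its trace has the stated bounds, and so does its $z$-derivative. Finally, the integrand in (1) is a smooth function of $(u_\mu,u_\mu')$ near the values (2). Extend it with compact support and apply the chain rule. □

**Lemma 2.** *For $\mu$ sufficiently close to $\mu_{c,c'}$ in support and in law, $\Phi_{c,c'}(A,B)=\Phi_{c',c}(B,A)$. The first variation of (1) is*
$$\dot\Phi=-\frac p{2\pi\mathrm i}\oint_\Gamma f(w_\mu(z))\,\dot u(z)\,\frac{dz}z.\tag{13}$$

*Proof.* Exchanging the arguments sends $(z,u,w)$ to $(1/z,-1-u,1/w)$ and $\Omega_{c,c'}$ to $\Omega_{c',c}$. The inverted circle can be deformed into the prescribed one within $\{\Re w>0\}\setminus\Omega_{c',c}$. The integrand changes by the exact form $f(w)\,dw/w$, which proves the symmetry.

By integration by parts, the variation of $\oint uf(w)\,dw/w$ is $\oint f(w)(\dot u\,dw-\dot w\,du)/w$. Since $w/z$ is a function of $u$ alone, $(\dot u\,dw-\dot w\,du)/w=\dot u\,dz/z$. □

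The next lemma is where the correction matters. Averaging over one sample gives the estimator for a known covariance, up to an almost constant term.

**Lemma 3.** *Let $A=YY^{\mathsf T}$ and $c'=p/n$, and let $Z$ be a standard Gaussian $p\times n$ matrix. Suppose $(A,B)$ is good for $(c,0)$, and $(A,B^{1/2}ZZ^{\mathsf T}B^{1/2}/n)$ is good for $(c,c')$ with probability at least $1-e^{-p/C}$. Then*
$$\mathcal R_{c,c'}(Y,B)=\mathbb EF_{c,c'}(Y,B^{1/2}Z/\sqrt n)-F_{c,0}(Y,B^{1/2})$$
*satisfies $|\nabla\mathcal R_{c,c'}(Y,B)|\le C/\sqrt p$.*

*Proof.* Put $L=A^{-1/2}B^{1/2}$, $T=LL^{\mathsf T}$ and $M=LZZ^{\mathsf T}L^{\mathsf T}/n$. Let $G=(M-z)^{-1}$, cut off as in Lemma 1, for $z$ near $\Gamma$. By (13), the variation of $\Phi_{c,c'}$ under $L\mapsto(I+\Delta)L$ is $2\operatorname{tr}\Delta\Xi$, where
$$\Xi=\frac1{2\pi\mathrm i}\oint_{\Gamma_{c,c'}}f(w_\mu)\,d(zG).$$
For $\Phi_{c,0}(A,B)$, the corresponding matrix is
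$$\Xi_T=\frac1{2\pi\mathrm i}\oint_{\Gamma_{c,0}}f\big(\zeta(1+cu_T(\zeta))\big)\,d\big(\zeta(T-\zeta)^{-1}\big),$$
with $u_T(\zeta)=\zeta\operatorname{tr}(T-\zeta)^{-1}/p$. The map $(Y,B)\mapsto L$ has bounded derivative, so it suffices to prove $\|\mathbb E\Xi-\Xi_T\|=O(1/p)$.

Gaussian integration by parts gives
$$I+z\mathbb EG=\mathbb E[MG]=T\,\mathbb E\big[(1-c'-c'u_\mu)G-GMG/n\big].$$
By (6), $\|u_\mu-\mathbb Eu_\mu\|_2=O(1/p)$. Set $\zeta(z)=z/(1-c'-c'\mathbb Eu_\mu(z))$. By (2), $\zeta(z_{c,c'}(w))$ is within $O(\eta)$ of $z_{c,0}(w)$. Thus $\zeta(\Gamma_{c,c'})$ is a small deformation of $\Gamma_{c,0}$, and stays away from the spectrum of $T$. It follows that, in operator norm,
$$z\mathbb EG=\zeta(T-\zeta)^{-1}+O(1/p).$$
Cauchy's estimate allows us to differentiate this relation in $z$. Its trace gives $\mathbb Eu_\mu=u_T(\zeta)+O(1/p)$, whence $w_\mu=\zeta(1+cu_T(\zeta))+O(1/p)$ in $L^2$. Substituting in $\Xi$ and changing variables from $z$ to $\zeta$ proves the claim. □

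**Lemma 4.** *When both covariances equal $I$, $\operatorname{Var}F_{c,c'}=V(c,c')+o(1)$. Here $V$ is the series (3) summed over all $j,k\ge0$ with $j+k\ge1$.*

*Proof.* Set $w=(1+h\xi)/(1-c)$, so that $z_{c,c'}(w)=(1+h\xi)(1+h/\xi)/(1-c)^2$. Write $f(w)=\sum_kf_k\xi^k$.

We use the central limit theorems of Zheng [17] (for $c,c'>0$) and of Bai and Silverstein [18] (for $c=0$). In the real Gaussian case they state the following. Suppose $\varphi$ is analytic near the support and $\varphi(z)=\varphi_0+\sum_{k\ge1}\varphi_k(\xi^k+\xi^{-k})$. Then $\sum_a\varphi(\lambda_a)-p\int\varphi\,d\mu_{c,c'}$ is asymptotically normal, with finite mean and variance $2\sum_kk\varphi_k^2$.

Expand (1) around $\mathbb Eu_\mu$, using (13) and $\|u_\mu-\mathbb Eu_\mu\|_4=O(1/p)$. Up to a constant and an $o(1)$ error in $L^2$, the estimator is the linear statistic of
$$\varphi(x)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{f(w(z))}{z-x}\,dz.$$
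We have $\varphi_k=f_k$, because $\xi^k+\xi^{-k}$ is a polynomial in $z$, while $\xi^{-k}$ is analytic outside $\Gamma$ and vanishes at infinity. Inequality (6) gives uniform integrability, so the limiting variance is
$$2\sum_kkf_k^2=\frac2\pi\iint_{\Omega_{c,c'}}|f'|^2=\frac{-2}{(2\pi\mathrm i)^2}\oint\!\!\oint f'(w)f'(w')\log\Big(1-\frac1{\xi\xi'}\Big)dw\,dw'.$$
The area integral is symmetric in $c,c'$, by $w\mapsto1/w$. With Lemma 2, this covers the case $c'=0$.

Finally, let $\nu=(cww'+c')/((w-1)(w'-1))$. By Cauchy–Schwarz, $|\nu|<1$ for $w,w'$ outside $\Omega_{c,c'}$. Also
$$1-\nu=\frac{(1-c)\,(1-1/(\xi\xi'))}{(1+c/(h\xi))\,(1+c/(h\xi'))}.$$
Functions of one variable integrate to zero against $f'(w)f'(w')$. We may therefore replace the logarithm by $\log(1-\nu)=-\sum_\ell\nu^\ell/\ell$. The binomial theorem and Cauchy's formula at $w=1$ give the series $V$. □

*Proof of Theorem 1.* Let $Y_i=X_i/\sqrt{n_i}$ and $F_{ij}=F_{ji}=F_{c_i,c_j}(Y_i,Y_j)$ for $i<j$. With probability tending to one, $\hat D_{ij}=F_{ij}$ for all pairs. By Lemma 2, the order of the two arguments is immaterial. Decompose
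$$F_{ij}=\mathbb EF_{ij}+a_{ij}+a_{ji}+H_{ij},\qquad a_{ij}=\mathbb E_jF_{ij}-\mathbb EF_{ij}.$$

*Main effects.* Let $a_i$ be $F_{c_i,0}(Y_i,I)$ minus its mean. By Markov's inequality, Lemma 3 applies at $(Y_i,C_j)$ outside an exponentially unlikely set of $Z_i$. There, the $Z_i$-gradient of $\mathbb E_jF_{ij}-F_{c_i,0}(Y_i,C_j^{1/2})$ is $O(1/p)$. By the Hessian bound, replacing $C_j$ by $I$ in the second term changes this gradient by $O(r/\sqrt p)$. So (6) gives
$$\|a_{ij}-a_i\|_2=O(1/p+r/\sqrt p).\tag{14}$$
It also gives $\max_i|a_i|=O_P(\sqrt{\log m})$.

*Means.* By Lemma 2,
$$\mathbb EF_{ij}-D(C_i,C_j)=\mathbb E\mathcal R_{c_i,c_j}(Y_i,C_j)+\mathcal R_{0,c_i}(C_j^{1/2},C_i).$$
By Lemma 3, the gradient of the right side in $(C_i,C_j)$ is $O(1/\sqrt p)$ along the segment to $(I,I)$. Therefore
$$\mathbb EF_{ij}=D(C_i,C_j)+b_{ij}+O(r/\sqrt p).\tag{15}$$
The errors in (14) and (15) form a matrix of Frobenius norm $O_P(m/p+mr/\sqrt p)=o_P(\sqrt m)$. The diagonal of $a\mathbf 1^{\mathsf T}+\mathbf 1a^{\mathsf T}$ is negligible too.

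*Interactions.* Let a superscript $0$ denote the same quantities with all $C_i=I$, and set $W_{ij}=-H_{ij}^0/\sqrt m$. By Lemma 1, both $H_{ij}$ and $H^0_{ij}$ satisfy the derivative bounds of Proposition 1. Orthogonality of the decomposition, (14) and Lemma 4 give
$$\mathbb E(H_{ij}^0)^2=V(c_i,c_j)-V(c_i,0)-V(0,c_j)+o(1)=\sigma^2(c_i,c_j)+o(1).$$
The error is uniform, by a subsequence argument. Proposition 1 yields (5) and $\|W\|\le x_*+o_P(1)$. The reverse inequality follows from (5).

By Lemma 1, the gradient of $F_{ij}-F_{ij}^0$ is $O(r)$ in $L^2$, so $\mathbb E(H_{ij}-H_{ij}^0)^2\to0$ uniformly. Apply Proposition 1 to this difference, with an arbitrarily small constant profile. It gives $\|H-H^0\|=o_P(\sqrt m)$. □

## 4. APPLICATION: SPECTRAL CLUSTERING

**Assumption 2** (Two Classes). *The labels $y_i$ are independent uniform signs, independent of the $Z_i$, and dataset $i$ has covariance $C_{y_i}\in\{C_+,C_-\}$. The squared Fisher distance $\delta^2=\sum_a\log^2\lambda_a(C_+^{-1}C_-)$ satisfies $\sqrt m\,\delta^2/2\to\theta\in[0,\infty)$.*

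We take the kernel of [1], recentered by the null means:
$$K_{ij}=\exp\Big(-\frac{\hat D_{ij}-b_{ij}}{2p}\Big),\qquad K_{ii}=1.$$
Let $\hat v$ maximize $v^{\mathsf T}Kv$ over unit vectors $v\perp\mathbf 1$, and cluster by the signs of its entries. For equal sample sizes, the recentering does not change $\hat v$.

**Theorem 2.** *Under Assumptions 1 and 2, let $\theta_c=1/\lim_{x\downarrow x_*}\bar g(x)$. The following limits hold in probability.*

*(i) If $\theta<\theta_c$, then $(\hat v^{\mathsf T}y)^2/m\to0$.*

*(ii) If $\theta>\theta_c$, let $x_\theta>x_*$ solve $\theta\bar g(x_\theta)=1$. Then $(\hat v^{\mathsf T}y)^2/m\to\bar g(x_\theta)^2/|\bar g'(x_\theta)|$. The fraction of misclassified datasets, up to a global sign, tends to*
$$\int Q\big(|\partial_xS(c,x_\theta)|^{-1/2}\big)\,\pi(dc)<\tfrac12,$$
*where $Q$ is the standard Gaussian tail function.*

When $\pi$ is a point mass at $c$, write $\sigma=\sigma(c,c)$. Then $\theta_c=\sigma$, and the error rate above the threshold is
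$$Q\big(\sqrt{\theta^2/\sigma^2-1}\big).$$
Clustering thus starts to work at $m=4\sigma^2/\delta^4$ datasets. At that point each estimated distance is still dominated by noise.

*Proof.* By invariance we may take $C_+=I$. Then $r=O(m^{-1/4})$, so Theorem 1 applies conditionally on $y$, with $W$ independent of $y$. Moreover $\mathbf D=\frac12D(C_+,C_-)(\mathbf 1\mathbf 1^{\mathsf T}-yy^{\mathsf T})$ and $D(C_+,C_-)=\delta^2(1+o(1))$.

The variables $F_{ij}-b_{ij}$ are $O(p)$ and have bounded fourth moments. Linearizing the exponential therefore costs $O_P(m/p^2)$ in Frobenius norm. With $P$ the projector on $\mathbf 1^\perp$,
$$\frac{2p}{\sqrt m}PKP=P\Big(\frac\theta myy^{\mathsf T}+W\Big)P+o_P(1)\tag{16}$$
in operator norm.

For fixed $x>x_*$, let $G=(x-W)^{-1}$. By Theorem 1 and the Neumann series, uniformly in $i,j$,
$$G_{ij}=1_{i=j}\,g(c_i,x)+o_P(1),\qquad(G^2)_{ij}=-1_{i=j}\,\partial_xg(c_i,x)+o_P(1).\tag{17}$$
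The compression of $W$ to $\mathbf 1^\perp$ has resolvent $\tilde G=G-G\mathbf 1\mathbf 1^{\mathsf T}G/(\mathbf 1^{\mathsf T}G\mathbf 1)$. By independence, $\mathbf 1^{\mathsf T}Gy=O_P(\sqrt m)$, and so $|\tilde Gy-Gy|=O_P(1)$. Independence also gives $y^{\mathsf T}Gy/m\to\bar g(x)$ and $|Gy|^2/m\to|\bar g'(x)|$.

The main term of (16) has an eigenvalue above $x$ exactly when $\theta y^{\mathsf T}\tilde Gy/m>1$, and it has at most one. By (5), the spectral law of $W$ tends to a symmetric law with edge $x_*$. By interlacing, the top eigenvalue $\lambda(\theta)$ of the main term thus tends to $x_*$ in case (i), and to $x_\theta$ in case (ii).

In case (i), choose $\theta'\in(\theta,\theta_c)$. Using $\hat v$ as a test vector gives
$$(\theta'-\theta)(\hat v^{\mathsf T}y)^2/m\le\lambda(\theta')-\lambda(\theta)+o_P(1)\to0.$$

In case (ii), the top eigenvalue is isolated, with eigenvector proportional to $\tilde Gy$ evaluated at $\lambda(\theta)$. Hence $\hat v=\pm Gy/|Gy|+o_P(1)$ with $x=x_\theta$, which gives the overlap. Next,
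$$y_i(Gy)_i=G_{ii}+y_i\sum_{j\ne i}G_{ij}y_j.$$
Condition on $W$. By (17) and Lindeberg's theorem, any two of these variables are asymptotically independent and normal, uniformly in the pair. Their means are $g$, and their variances are $-\partial_xg-g^2=g^2|\partial_xS|>0$. Chebyshev's inequality gives convergence of their empirical law. The limit has no atom at zero, so the $o_P(1)$ error in $\hat v$ changes a vanishing fraction of the signs. □

We can now compare distances. For a symmetric probability measure $\varpi$ on $[-1,1]$, and $\omega=(w-1)/(w+1)$, put
$$f_\varpi(w)=\int\frac4{1-t^2}\log\frac{1-t^2\omega^2}{1-\omega^2}\,\varpi(dt),\tag{18}$$
with the integrand extended by continuity at $t=\pm1$. These are the normalized mixtures of symmetrized Rényi divergences of orders $\alpha=(1+t)/2$.

**Theorem 3.** *The classical distances have the following variance profiles.*

| Distance | $f(w)$ | $\varpi$ | $\sigma^2(c,c')$ |
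|---|---|---|---|
| Bhattacharyya | $8\log\frac{1+w}{2\sqrt w}$ | point mass at $0$ | $128\log\frac{(4-c)(4-c')}{4(4-c-c')}$ |
| Fisher | $\log^2w$ | uniform on $[-1,1]$ | $8\int_0^1\frac{\log(1-c\alpha)\log(1-c'(1-\alpha))}{\alpha(1-\alpha)}d\alpha$ |
| Symmetrized Kullback–Leibler | $w+\frac1w-2$ | uniform on $\{\pm1\}$ | $2cc'\big(2+\frac1{1-c}+\frac1{1-c'}\big)$ |

*For every $c\in(0,1)$, $\sigma^2(c,c)$ is nondecreasing in each even moment of $\varpi$, and strictly increasing in the second moment. With equal sample sizes, the Bhattacharyya distance is therefore the unique best member of the family (18), and the Kullback–Leibler divergence the unique worst.*

The ranking concerns both the threshold and the error rate above it. For the Fisher distance, $\sigma^2$ stays bounded as $c\to1$, although the variance $V(c,c)$ of a single estimate diverges.

*Proof.* Differentiating (18) gives $(wf_\varpi')'=2\int(1-\alpha+\alpha w)^{-2}d\varpi$, which identifies the three examples. Partial fractions then give, for $j,k\ge1$,
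$$(w^jf_\varpi')^{(j+k-1)}(1)=2(-1)^{k-1}(j+k-1)!\int(1-\alpha)^{j-1}\alpha^{k-1}d\varpi.$$
Therefore
$$\sigma^2(c,c')=8\sum_{j,k\ge1}\frac{(j+k-1)!}{j!\,k!}\,c^jc'^k\Big(\int(1-\alpha)^{j-1}\alpha^{k-1}d\varpi\Big)^2.$$
Summing gives the table. In the Fisher case, the coefficient of $c^jc'^k$ is $8\mathrm B(j,k)/(jk)$, with $\mathrm B$ the Beta function.

For $c=c'$, put $U_\pm=(1\pm t)(1\pm t')/4$. Grouping terms by $\ell=j+k$ gives $\sigma^2=8\sum_{\ell\ge2}\frac{c^\ell}\ell\iint\mathcal K_\ell\,d\varpi\,d\varpi$, where
$$\mathcal K_\ell=\frac{(U_++U_-)^\ell-U_+^\ell-U_-^\ell}{U_+U_-}=\sum_{l=0}^{\ell-2}(U_+^l+U_-^l)(U_++U_-)^{\ell-2-l}.$$
Each $U_+^l+U_-^l$ has nonnegative coefficients in $t,t'$, so $\mathcal K_\ell$ does too. The odd moments of $\varpi$ vanish, which proves monotonicity. If $M_2$ is the second moment, the first terms are
$$\frac{\sigma^2(c,c)}{8c^2}=1+\frac c2+\frac{7+2M_2+7M_2^2}{32}\,c^2+\cdots,\tag{19}$$
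which proves strictness. □

As a benchmark, we add a bound valid for all methods. It is a second moment computation in the style of [19], with the prior of [20].

**Proposition 2.** *Let Assumption 1 hold and $\theta^2\int(8c^2)^{-1}\pi(dc)<1$. For every sequence of unit vectors $v$ computed from the data, there are $C_\pm$ satisfying Assumption 2 for which $\mathbb E(v^{\mathsf T}y)^2/m\to0$.*

With equal sizes, $\sigma^2(c,c)/(8c^2)$ thus bounds the factor by which a kernel's required number of datasets exceeds the minimax requirement. This ratio increases with $c$. Its supremum is $16\log(9/8)\approx1.88$ for the Bhattacharyya distance and $2\zeta(3)\approx2.40$ for the Fisher distance. It is unbounded for the Kullback–Leibler divergence.

*Proof.* Let $C_\pm=I\pm A$. Here $A$ is symmetric, with zero diagonal and independent uniform entries $\pm\tau$, where $\tau^2=\theta/(2p^2\sqrt m)$. Condition on $\|A\|\le3\tau\sqrt p$, an event of probability tending to one. Then $\delta^2=4|A|^2(1+o(1))$, as required.

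Let $\mathcal L_{y,A}$ be the likelihood ratio against the model with all covariances equal to $I$, whose expectation is denoted $\mathbb E_0$. Then
$$\mathbb E_0\mathcal L_{y,A}\mathcal L_{y',A'}=\prod_i\det(I-y_iy_i'AA')^{-n_i/2}=\prod_i\exp(e_i+y_iy_i'o_i),$$
where $e_i$ and $o_i$ collect the even and odd powers of $AA'$. The norm bound gives $e_i=O(1/m)$ and
$$o_i=\frac{\theta U}{c_i\sqrt{8m}}+o(1/m),\qquad U=\frac{\sqrt2}{p}\sum_{a<b}\operatorname{sign}(A_{ab}A'_{ab}).$$
Before conditioning, $U$ is sub-Gaussian with variance proxy $1$. Also $\sum_io_i^2\le\lambda U^2+o(1)$ for some $\lambda<1$. Averaging over the labels,
$$\mathbb E_0\big(\mathbb E_{y,A}\,y_1y_2\mathcal L_{y,A}\big)^2\le C\,\mathbb E\,|o_1o_2|\,e^{\sum_io_i^2/2}=O(1/m).$$
So each off-diagonal entry of $\Pi=\mathbb E[yy^{\mathsf T}\mid X_1,\dots,X_m]$ has mean absolute value $O(m^{-1/2})$. These entries lie in $[-1,1]$, so $\mathbb E(v^{\mathsf T}y)^2/m\le\mathbb E|\Pi|/m\to0$. Some value of $A$ gives at most this average. □

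## 5. COMPARISON WITH THE PLUG-IN ESTIMATOR

The comparison made by simulation in [1] can now be made exactly. Let $\tilde D_{ij}=\sum_a\log^2\lambda_a(\hat C_i^{-1}\hat C_j)$. Define $\tilde v$ like $\hat v$, with $\tilde D_{ij}$ in place of $\hat D_{ij}$ and its own null mean $\tilde b_{ij}$ in place of $b_{ij}$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $\log\det(C_+^{-1}C_-)\to0$.*

*(i) Suppose all $c_i$ equal a fixed $c$, and let $\beta^2=c/(2-c)$. Then Theorem 2 holds for $\tilde v$, with the variance $\sigma^2_{\rm plug}$ of the distance $f_\varpi$ given by*
$$\varpi(dt)\propto\frac{1-\beta^2t^2}{1-\beta^4t^2}\,dt.$$
*This is strictly smaller than the variance $\sigma^2_{\rm F}$ of the corrected Fisher estimator. As $c\to0$, $\sigma^2_{\rm plug}/\sigma^2_{\rm F}=1-c^3/108+O(c^4)$.*

*(ii) If $\pi$ is not a point mass, then $(\tilde v^{\mathsf T}y)^2/m\to0$ in probability, however large $\theta$ is.*

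The determinant condition holds for the Toeplitz family of [1], where the log-determinant is $O(\delta^2)$. Part (i) explains why no difference in performance was visible with equal sizes. Part (ii) shows that, with unequal sizes, even subtracting the exact null bias does not repair the plug-in method. Its main effects fail to satisfy (14).

*Proof.* Take $C_+=I$ and write $C_i^{1/2}=I+\Delta_i$. Then $|\Delta_i|\to0$ and $\operatorname{tr}\Delta_i\to0$. Let $F$ be the extension of $\tilde D_{ij}$ or of $pu_\mu(z)$ from Lemma 1. As a function of $(\Delta_i,\Delta_j)$, its mean has bounded Hessian. By rotation invariance, its gradient at zero consists of scalar matrices, and the scalars are bounded since the gradient has norm $O(\sqrt p)$. Hence $\mathbb E(F-F^0)\to0$. As in the proof of Theorem 1, $\operatorname{Var}(F-F^0)\to0$, so
$$\|F-F^0\|_2\to0.\tag{20}$$

(i) Write $\omega=\beta s$. The exterior of $\Omega_{c,c}$ becomes $|s|>1$, and on $\Gamma$,
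$$\log z_{c,c}(w)=2\operatorname{artanh}(\beta s)+2\operatorname{artanh}(\beta/s).$$
The positive powers of $s$ in $\log^2z$ add up to
$$\tilde f(w)=\log^2w+8\sum_{k\ge1}\omega^{2k}\sum_{l\ge1\text{ odd}}\frac{\beta^{2l}}{l(l+2k)}.$$
Expanding (18) in $\omega$ shows that $\tilde f$ corresponds to the density
$$\frac12\Big(1+\frac{\beta^2(1-t^2)}{1-\beta^4t^2}\Big)=\frac{1+\beta^2}2\cdot\frac{1-\beta^2t^2}{1-\beta^4t^2}.$$
It is thus a positive multiple of $f_\varpi$.

The difference $\log^2z-\tilde f(w(z))$ extends analytically outside $\Gamma$, including infinity. Put $u_0=u_{\mu_{c,c}}$, so that $(u_\mu-u_0)/z=O(z^{-2})$. By (13), the plug-in statistic and the corrected estimator of $\tilde f$ have the same first variation at $\mu_{c,c}$. They therefore differ by a constant plus
$$O\Big(p\oint_\Gamma\big(|u_\mu-u_0|^2+|u_\mu'-u_0'|^2\big)|dz|\Big).$$

Under the null, $p(\mathbb Eu_\mu-u_0)$ is bounded, by the central limit theorem quoted in Lemma 4 and by (6). The bound is uniform near $\Gamma$, by the Banach–Steinhaus theorem on bounded analytic test functions. With (20) and (6), $\|u_\mu-u_0\|_4=O(1/p)$, and Cauchy's formula gives the same for the derivative. The displayed remainder is then $O(1/p)$ in $L^2$. It contributes $O_P(m/p)=o_P(\sqrt m)$ to the matrix, so the proof of Theorem 2 applies.

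The density of $\varpi$ is strictly decreasing in $|t|$. Its even moments are therefore smaller than those of the uniform law, and Theorem 3 gives $\sigma^2_{\rm plug}<\sigma^2_{\rm F}$. The two densities differ by $O(c)$, and $M_2=\frac13-\frac{2c}{45}+O(c^2)$. The expansion follows from (19).

(ii) Let $A$ be the matrix of null main effects $a_{ij}^0$ of the plug-in statistic, with zero diagonal. By Proposition 1, the null interactions have norm $O_P(\sqrt m)$. With (20), the kernel matrix $\tilde K$ satisfies
$$2pP\tilde KP=\mathcal N+o_P(m),\qquad\mathcal N=-P(A+A^{\mathsf T})P.$$
The rows of $A$ are independent, centered and independent of $y$, and its entries have bounded moments. In particular $\mathbb E|A^2|^2=O(m^3)$ and $\mathbb E|\mathcal Ny|^2=O(m^2)$.

Let $\ell(c)=-1-\frac{1-c}c\log(1-c)$, the limit of $p^{-1}\log\det\hat C_i$ under the null. It is strictly decreasing. Gaussian integration by parts gives $\operatorname{Cov}(F,|Z_i|^2)=\mathbb E\langle Z_i,\nabla_iF\rangle$. For the plug-in statistic, $\langle Z_i,\nabla_iF\rangle=-4\log\det(\hat C_i^{-1}\hat C_j)$ on good pairs. Thus
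$$\operatorname{Cov}(A_{ij},|Z_i|^2/n_i)=4c_i\big(\ell(c_i)-\ell(c_j)\big)+o(1).$$

Let $e$ be the unit vector proportional to $P(\ell(c_j))_j$. Since $\pi$ is not a point mass, the last display gives $\mathbb E(Ae)_i^2\ge m/C$. The $(Ae)_i$ are independent and centered, with fourth moments $O(m^2)$. Hence $|Ae|\ge m/C$ with probability tending to one, and $e'=Ae/|Ae|$ is asymptotically orthogonal to $e$ and to $\mathbf 1/\sqrt m$. Moreover $|Ae'|\le|A^2|/|Ae|=O_P(\sqrt m)$.

Testing $\mathcal N$ on $(e'-e)/\sqrt2$ now shows that its top eigenvalue is at least $|Ae|-o_P(m)$. The eigenvector equation then gives, with probability tending to one,
$$|y^{\mathsf T}\tilde v|\le C\,|\mathcal Ny|/m+o_P(\sqrt m)=o_P(\sqrt m).\qquad\square$$

## 6. CONCLUDING REMARKS

The accuracy of a single estimated distance does not determine its value for clustering. What matters is the variance (3) of the interaction between two samples, and whether the main effects can be removed by centering. The estimator of [1] has the second property for all sample sizes, which the plug-in estimator lacks.

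The results assume Gaussian data and $n_i>p$. They concern the exact integral (1), not its Taylor approximation in [1, Theorem 2]. Non-Gaussian data remain open. So does the regime $m\asymp p^2$, where the dependence between the entries should alter the limiting spectrum.

## 7. REFERENCES

[1] M. Tiomoko, R. Couillet, E. Moisan, and S. Zozor, "Improved estimation of the distance between covariance matrices," in *Proc. IEEE ICASSP*, 2019.

[2] R. Couillet, M. Tiomoko, S. Zozor, and E. Moisan, "Random matrix-improved estimation of covariance matrix distances," *J. Multivariate Anal.*, vol. 174, 2019.

[3] R. Pereira, X. Mestre, and D. Gregoratti, "Asymptotics of distances between sample covariance matrices," arXiv:2312.14584.

[4] R. Pereira, X. Mestre, and D. Gregoratti, "Consistent estimation of a class of distances between covariance matrices," arXiv:2409.11761.

[5] N. El Karoui, "The spectrum of kernel random matrices," *Ann. Statist.*, vol. 38, 2010.

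[6] R. Couillet and F. Benaych-Georges, "Kernel spectral clustering of large dimensional data," *Electron. J. Stat.*, vol. 10, 2016.

[7] X. Cheng and A. Singer, "The spectrum of random inner-product kernel matrices," arXiv:1202.3155.

[8] Z. Fan and A. Montanari, "The spectral norm of random inner-product kernel matrices," arXiv:1507.05343.

[9] Y. M. Lu and H.-T. Yau, "An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings," arXiv:2205.06308.

[10] C. Kaushik, J. Romberg, and V. Muthukumar, "A general technique for approximating high-dimensional empirical kernel matrices," arXiv:2511.03892.

[11] S. Chatterjee, "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probab. Theory Related Fields*, vol. 143, 2009.

[12] O. Ajanki, L. Erdős, and T. Krüger, "Universality for general Wigner-type matrices," *Probab. Theory Related Fields*, vol. 169, 2017.

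[13] F. Benaych-Georges and R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Adv. Math.*, vol. 227, 2011.

[14] L. Pastur and M. Shcherbina, *Eigenvalue Distribution of Large Random Matrices*, AMS, 2011.

[15] Z. D. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

[16] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Lecture Notes in Math.*, vol. 1206, Springer, 1986.

[17] S. Zheng, "Central limit theorems for linear spectral statistics of large dimensional F-matrices," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 48, 2012.

[18] Z. D. Bai and J. W. Silverstein, "CLT for linear spectral statistics of large-dimensional sample covariance matrices," *Ann. Probab.*, vol. 32, 2004.

[19] J. Banks, C. Moore, N. Verzelen, R. Vershynin, and J. Xu, "Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization," arXiv:1607.05222.

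[20] T. T. Cai and Z. Ma, "Optimal hypothesis testing for high dimensional covariance matrices," *Bernoulli*, vol. 19, 2013.
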